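\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Nad}{N_{\mathtt{ad}}}
\newcommand{\Nna}{N_{\mathtt{na}}}

\begin{document}

\title[Quantum Group Testing under Dilution Noise]{How Far Dilution Noise Can Be Offset:\\ Tight Bounds for Quantum Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In group testing with dilution noise, each defective item in a pool fails to register with probability $q$. Arpino, Grometto and Bandeira showed that pools containing about $1/(1-q)$ defectives partly offset this noise, so that order $d\log n/(1-q)$ tests identify $d$ defectives among $n$ items. We determine how far the offset can go when pools may be tested in quantum superposition, with a fresh, hidden dilution pattern for each test that is common to all pools in the superposition. For all $n>d\ge1$ and $q\in[0,1)$, the optimal number of adaptive tests for error probability $1/3$ is
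\[
\Theta\Big(\sqrt{\tfrac{d}{1-q}}+\tfrac{\log 2d}{1-q}\Big).
\]
The quadratic quantum speed-up for group testing thus survives faults of the kind that destroy it for unstructured search. We also find the optimal order for every bound on the average number of defectives per pool. It shows that noise-level-dependent pools are needed for the square-root dependence on $1-q$, and that no design offsets Z-channel noise. For non-adaptive quantum tests with $q\ge3/4$ and $n\ge2d$, the optimal number is $\Theta((d+\frac1{1-q})\log 2d)$, attained by a Bernoulli design held in superposition.
\end{abstract}

\maketitle

\section{Introduction}

Group testing asks for an unknown set $\D$ of $d$ defective items among $n$, given tests that report whether a chosen pool meets $\D$. Under \emph{dilution} noise, every defective in the pool is overlooked independently with probability $q$. Under \emph{Z-channel} noise, the test as a whole fails with a fixed probability and reads negative. Adding defectives to a pool makes the first kind of error less likely and has no effect on the second.

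Arpino, Grometto and Bandeira \cite{agb} turned this observation into a design rule: place each item in each test with probability $\alpha/d$, where $\alpha=\log2/(1-q)$. For $d=\Theta(n^\theta)$ they proved that $O(d\log n/(1-q))$ tests then suffice, and that this order cannot be improved on their design as $q\to1$. The factor $1/(1-q)$ that remains is also the price of losing each test outright with probability $q$. This raises the question of whether more powerful schemes can offset dilution further, and whether they need noise-level-dependent pools to do so.

We answer both questions for quantum schemes, which may test a superposition of pools. The noise is classical. It is redrawn for every test, is never revealed, and is the same for all pools in the superposition. For adaptive schemes with error probability $1/3$ whose pools contain at most $\alpha$ defectives on average, we show that the optimal number of tests is
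\begin{equation}\label{eq:main}
\Theta\left(\frac{1}{1-q}\left(\sqrt{\frac{d}{\alpha_*}}+\log 2d\right)\right),
\qquad \alpha_*=\min\Big\{\alpha,\frac1{1-q}\Big\}.
\end{equation}
The constants are absolute, and the result holds for all $n>d\ge1$, $q\in[0,1)$ and $\alpha>0$. In particular, when $(1-q)d\ge\log^2 2d$, the cost of dilution is a factor $1/(1-q)$ for $\alpha=1$ and only $1/\sqrt{1-q}$ for the pool density of \cite{agb}. No scheme does better. Z-channel noise with flip probability $q$ costs the full factor $1/(1-q)$ at every pool density.

We also treat non-adaptive testing, which is the setting of \cite{agb}. If their design is prepared in superposition and $(1-q)d\to\infty$, then $(\frac12+o(1))d\log_2d$ tests suffice, whatever the values of $n$ and $q$. We prove that this order is optimal among all non-adaptive quantum schemes when $q\ge3/4$ and $n\ge2d$.

\section{Related Work}

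Classical group testing is surveyed in \cite{ajs}. Bounds under dilution noise were obtained by Atia and Saligrama \cite{as}, by Sejdinovic and Johnson \cite{sj}, and in \cite{agb}. Cheng, Jaggi and Zhou \cite{cjz} treat general monotone test functions. Every classical scheme, even an adaptive and noiseless one, needs $\Omega(\log\binom nd)$ tests.

For noiseless quantum tests, Ambainis and Montanaro \cite{am} gave an algorithm with $O(d\log d)$ tests and a lower bound of $\Omega(\sqrt d)$. Belovs \cite{belovs} closed the gap by solving the adversary semidefinite program, which gives $\Theta(\sqrt d)$. A time-efficient implementation appears in \cite{ms}. These are the closest results to ours, and the case $q=0$, $\alpha=\infty$ of \eqref{eq:main} is Belovs's theorem.

Quadratic speed-ups are often lost when the oracle is faulty. Regev and Schiff \cite{rs} proved that unstructured search has no quantum speed-up if each oracle call is skipped with constant probability, which in our terms is Z-channel noise. Rosmanis \cite{rosmanis} proved the same for depolarizing and dephasing noise. Grover's algorithm with faults on individual marked elements, the analogue of dilution, is studied in \cite{abnr,knr}. Lolck, Man\v{c}inska and Paraashar \cite{lmp} make arbitrary algorithms robust to skipped calls, but the number of queries is roughly cubed, which cancels a quadratic speed-up. We know of no earlier bounds specific to quantum group testing under dilution or Z-channel noise.

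Several of our tools are borrowed. Slow rotations interrupted by measurements come from the Zeno version \cite{kwiat} of the Elitzur--Vaidman bomb test \cite{ev}, which Lin and Lin \cite{ll} brought to query complexity. Naming an isolated defective with one Bernstein--Vazirani query \cite{bv} is due to \cite{am}, whose algorithm for search with wildcards also alternates small coherent steps with the correction of errors. Our converses use Ambainis's adversary method \cite{ambainis}, applied to a purification of the noise, and a dimension count in the style of \cite{fggs}.

\section{Problem Setup}\label{sec:setup}

Let $1\le d<n$, and let $\D$ be uniform among the $d$-subsets of $[n]=\{1,\dots,n\}$. We treat both noise models at once, with parameters $q\in[0,1)$ and $\eta\in(0,1]$, and we write
\[
\eps=1-q .
\]
Independently for each test $t$, a hidden set $U_t\subseteq[n]$ of \emph{undiluted} items is drawn as follows. With probability $\eta$ the test is \emph{live}, and each item belongs to $U_t$ independently with probability $\eps$. Otherwise $U_t=\emptyset$. The test acts on an $n$-qubit pool register and an outcome qubit by the unitary
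\begin{equation}\label{eq:oracle}
\ket{S}\ket{b}\longmapsto\ket{S}\,\ket{b\oplus\one\{S\cap U_t\cap\D\neq\emptyset\}},
\qquad S\subseteq[n],\ b\in\{0,1\}.
\end{equation}
For $\eta=1$ and a classical pool $S$, this is exactly the dilution model of \cite{agb}. For $q=0$ it is the Z-channel with flip probability $1-\eta$, that is, the fault model of \cite{rs}. Let $\ket\pm=(\ket0\pm\ket1)/\sqrt2$. If the outcome qubit is $\ket+$, the test does nothing. If it is $\ket-$, the test multiplies $\ket S$ by $-1$ exactly when $S\cap U_t\cap\D\ne\emptyset$.

An \emph{adaptive} scheme knows $n,d,q,\eta$ and may perform arbitrary noiseless quantum operations between its $N$ tests. A \emph{non-adaptive} scheme prepares a joint state of $N$ pool registers, $N$ outcome qubits and a workspace, applies one test to each pool register, and measures. A scheme succeeds if it outputs $\D$.

Let $\alpha_t$ be the expected value of $|S\cap\D|$ if the scheme is interrupted just before test $t$ and its pool $S$ is measured. We call $\sum_t\alpha_t$ the \emph{total load} and $N^{-1}\sum_t\alpha_t$ the \emph{load}. A Bernoulli design with parameter $\alpha/d$ has load $\alpha$.

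For $\alpha\in(0,\infty]$, let $\Nad(\alpha)$ be the least $N$ for which an adaptive scheme of load at most $\alpha$ succeeds with probability at least $2/3$. Define $\Nna$ in the same way for non-adaptive schemes, with no restriction on the load. Throughout, $\alpha_*=\min\{\alpha,1/\eps\}$, logarithms are natural unless a base is shown, and $C,c$ are positive absolute constants that may change from line to line.

\section{Achievability Bounds}

\subsection{Adaptive tests}

The algorithm keeps one qubit per item and rotates all of them slowly from $\ket0$ to $\ket1$. Non-defective items do not interact with the tests, so their qubits complete the rotation. Between rotations we search for defectives whose qubits are in state $\ket1$. The search holds most defective qubits near $\ket0$, so a final measurement identifies most defectives although no test has named them. It is enough for each search to find a constant fraction of its targets, which is why the method tolerates noise.

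We call these $n$ qubits the \emph{main register} and write its basis states as $\ket X$, $X\subseteq[n]$. The algorithm also keeps a classical list $F$ of items found so far. It uses two kinds of test. Each begins by drawing a classical mask $M$ that contains every item outside $F$ independently with probability $p$.

\smallskip\noindent
$\mathtt{PLAIN}(p)$: Reversibly write $X\cap M$ into the pool register, apply a test with outcome qubit $\ket0$, and undo the writing. Measure the outcome qubit.

\smallskip\noindent
$\mathtt{FOURIER}(p)$: Prepare an auxiliary register in the state $2^{-n/2}\sum_{R\subseteq[n]}\ket R$. Reversibly write $X\cap M\cap R$ into the pool register, apply a test with outcome qubit $\ket-$, and undo the writing. Measure each auxiliary qubit in the basis $\ket\pm$, and add to $F$ the items whose result is $\ket-$.

\smallskip
Fix $X$ and let $G=X\cap M\cap U_t\cap\D$. In $\mathtt{FOURIER}$, the state $\ket R$ acquires the sign $(-1)^{\one\{R\cap G\ne\emptyset\}}$. Auxiliary qubits outside $G$ stay in $\ket+$, so only defectives are added to $F$. If $G=\{j\}$, then $j$ is added with certainty. Both kinds of test also have the following property.
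\begin{equation}\label{eq:diag}
\parbox{0.84\textwidth}{Given the mask, the noise and the measurement result, the test multiplies $\ket X$ by a scalar that depends only on $X\cap\D$.}
\end{equation}

\begin{algorithm}[ht]
\caption{Adaptive quantum group testing under dilution}
\begin{algorithmic}[1]
\Procedure{$\mathtt{CLEAN}$}{}
\For{$i=0,1,2,\dots$}
\State Run $\mathtt{PLAIN}(2^{-i})$ a total of $m_i=\lceil72(i+1)/\eta\rceil$ times
\If{at most $\eta m_i/2$ of these tests are positive}
\State Set $I\gets i$ and leave the loop
\EndIf
\EndFor
\State Run $\mathtt{FOURIER}(2^{-I}/4)$ a total of $\lceil16\cdot2^I/(\eta\eps)\rceil$ times
\EndProcedure
\Procedure{$\mathtt{ZENO}$}{$K$}
\State Set $F\gets\emptyset$, $\omega\gets\pi/(2K)$, and the main register to $\ket{0}^{\otimes n}$
\For{$k=1,\dots,K$}
\State Apply $\left(\begin{smallmatrix}\cos\omega&-\sin\omega\\ \sin\omega&\cos\omega\end{smallmatrix}\right)$ to every qubit of the main register
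\State Run $\mathtt{CLEAN}$
\EndFor
\State Measure the main register and add to $F$ all items with result $0$
\While{$|F|<d$}
\State Run $\mathtt{CLEAN}$
\EndWhile
\State Return $F$
\EndProcedure
\end{algorithmic}
\end{algorithm}

Call an item \emph{active} if it lies in $(X\cap\D)\setminus F$. The loop in $\mathtt{CLEAN}$ estimates the number of active items. Without this step, an unusually large number of them would saturate the tests.

\begin{lemma}\label{lem:clean}
Suppose that $\mathtt{CLEAN}$ starts from a basis state with $z$ active items. In expectation, it leaves at most $z/4$ active items and uses at most $C(1/\eps+z)/\eta$ tests. Its total load is at most $Cz/(\eta\eps)$.
\end{lemma}

\begin{proof}
Put $x_i=\eps z2^{-i}$. The tests at level $i$ are independent, and each is positive with probability $\eta(1-(1-\eps2^{-i})^z)$. This is at least $3\eta/4$ if $x_i\ge2$, and at most $\eta/4$ if $x_i\le1/4$. By the tail bounds of Section~\ref{sec:appendix}, in the first case the loop stops at level $i$ with probability at most $e^{-\eta m_i/24}\le e^{-3(i+1)}$. In the second case it continues past level $i$ with probability at most $e^{-\eta m_i/12}\le e^{-6(i+1)}$. Hence
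\begin{gather}
\Prob[x_I\ge2]\le\sum_{i\ge0}e^{-3(i+1)}<0.06,\label{eq:under}\\
\E\,2^I=1+\sum_{i\ge0}2^i\,\Prob[I>i]
\le1+\sum_{i:\,2^i<4\eps z}2^i+\sum_{i\ge0}2^ie^{-6(i+1)}\le2+8\eps z.\label{eq:over}
\end{gather}
The procedure uses at most $C2^I/(\eta\eps)$ tests, so \eqref{eq:over} bounds their expected number as claimed.

Condition on a value of $I$ with $x_I<2$, and let $p=2^{-I}/4$, so that $\eps pz<1/2$. Whatever happened before, a given item that is still active is the only element of $G$ in the next $\mathtt{FOURIER}$ test with probability at least
\[
\eta\eps p(1-\eps p)^{z-1}\ge\eta\eps2^{-I}/8 .
\]
It therefore remains active to the end with probability at most $e^{-2}<0.14$. Together with \eqref{eq:under}, this gives the bound $z/4$.

Finally, every defective in a pool is active, so a test with mask density $p$ contains at most $pz$ defectives in expectation. The $\mathtt{PLAIN}$ tests contribute at most $\sum_im_i2^{-i}z\le Cz/\eta$ to the total load. For every value of $I$, the $\mathtt{FOURIER}$ tests contribute at most $17z/(4\eta\eps)$.
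\end{proof}

\begin{theorem}\label{thm:ad-ach}
For all $n>d\ge1$, $q\in[0,1)$, $\eta\in(0,1]$ and $\alpha\in(0,\infty]$,
\[
\Nad(\alpha)\le\frac{C}{\eta(1-q)}\left(\sqrt{\frac d{\alpha_*}}+\log2d\right).
\]
Moreover, $\mathtt{ZENO}(\lceil\sqrt{d/\alpha_*}\,\rceil)$ returns $\D$ with probability one, and its expected number of tests satisfies the same bound.
\end{theorem}

\begin{proof}
Fix $\D$ and an integer $K\ge1$.

\smallskip\noindent\textbf{Non-defective items:}
By \eqref{eq:diag}, the tests act as the identity on the qubits of non-defective items. After $K$ rotations each of these qubits is exactly $\ket1$. Thus $F\subseteq\D$ at all times, and the output is correct whenever the algorithm stops.

\smallskip\noindent\textbf{Defective items:}
At a point just before or after a rotation, let $h$ range over the possible histories of masks, noise sets and measurement results. Let $F_h$ be the corresponding list and $\psi_h$ the unnormalised state of the main register, so that $\sum_h\|\psi_h\|^2=1$. Let $P_j$ project qubit $j$ onto $\ket1$. The expected number of active items is
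\[
W=\sum_h\sum_{j\in\D\setminus F_h}\|P_j\psi_h\|^2 .
\]
A rotation increases $\|P_j\psi_h\|$ by at most $\omega\|\psi_h\|$. By the triangle inequality in $\ell_2$, it increases $\sqrt W$ by at most $\omega\sqrt d$.

By \eqref{eq:diag}, a measurement of $X$ commutes with $\mathtt{CLEAN}$. The expected number of tests in a call, its total load, and the value of $W$ after it are therefore the same as if $X$ had been measured at the start of that call. So Lemma~\ref{lem:clean} applies with $W$ in place of $z$, and each call at least halves $\sqrt W$.

Let $W_k$ be the value of $W$ just after rotation $k$, with $W_0=0$. We have shown that $\sqrt{W_k}\le\frac12\sqrt{W_{k-1}}+\omega\sqrt d$, and hence
\begin{equation}\label{eq:W}
W_k\le4\omega^2d=\frac{\pi^2d}{K^2}\qquad(1\le k\le K).
\end{equation}
The first $K$ calls thus use at most $C(K/\eps+d/K)/\eta$ tests in expectation, and have total load at most $Cd/(K\eta\eps)$.

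\smallskip\noindent\textbf{The remaining items:}
After the main register is measured and $F$ is updated, every defective outside $F$ is active. Let $z_l$ be their number after $l$ further calls. Lemma~\ref{lem:clean} and \eqref{eq:W} give
\[
\E z_l\le4^{-l}\min\{d,\pi^2d/K^2\}.
\]
Call $l+1$ takes place only if $z_l\ge1$, which has probability at most $\min\{1,4^{-l}d\}$. The algorithm therefore stops almost surely. The expected number of tests in this phase is at most
\[
\frac C\eta\sum_{l\ge0}\left(\frac{\Prob[z_l\ge1]}{\eps}+\E z_l\right)
\le\frac C\eta\left(\frac{\log2d}{\eps}+\frac d{K^2}\right),
\]
and its total load is at most $Cd/(K^2\eta\eps)$.

\smallskip\noindent\textbf{Choice of $K$:}
Take $K=\lceil\sqrt{d/\alpha_*}\,\rceil$. Then $K^2\ge\eps d$, so $d/K\le K/\eps$. For an absolute constant $C_1$, the whole algorithm uses at most $C_1(K+\log2d)/(\eta\eps)$ tests in expectation and has total load at most $C_1d/(K\eta\eps)$.

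Now run it for exactly $N=\lceil3C_1(K+\log2d)/(\eta\eps)\rceil$ tests, testing empty pools if it finishes early. By Markov's inequality it succeeds with probability at least $2/3$. Its load is at most $d/K^2\le\alpha$.
\end{proof}

Each test in the algorithm requires only $O(n)$ further quantum gates and single-qubit measurements. For $\alpha=\infty$, the bound \eqref{eq:W} is $O(1/(1-q))$, which is the pool density chosen in \cite{agb}.

\subsection{Non-adaptive tests}

For $\rho=\alpha/d\in(0,1)$, the \emph{coherent Bernoulli design} prepares each of the $Nn$ entries of the test matrix as a qubit in the state
\[
\ket\phi=\sqrt{1-\rho}\,\ket0+\sqrt\rho\,\ket1 ,
\]
and tests each row with outcome qubit $\ket-$. The decoder measures every entry in an orthonormal basis containing $\ket\phi$. It declares an item defective if some entry of its column is not found in $\ket\phi$. Like the $\mathtt{NCOMP}$ decoder analysed in \cite{agb}, it treats each item separately.

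\begin{theorem}\label{thm:na-ach}
The coherent Bernoulli design has error probability at most
\begin{equation}\label{eq:bern}
d\left(1-4\rho(1-\rho)\,\eta\eps\,(1-\rho\eps)^{d-1}\right)^N .
\end{equation}
Consequently, for all $n>d\ge1$, $q\in[0,1)$ and $\eta\in(0,1]$,
\[
\Nna\le\frac C\eta\Big(d+\frac1{1-q}\Big)\log2d .
\]
If $\eta=1$, $\alpha=\log2/(1-q)$ and $(1-q)d\to\infty$, then for every fixed $\gamma>0$ the error probability vanishes when $N\ge(\frac12+\gamma)\,d\log_2d$.
\end{theorem}

\begin{proof}
The tests act trivially on the columns of non-defective items, so there are no false positives.

Fix $j\in\D$ and a test $t$. To compute the law of the result for entry $(t,j)$, we may first measure the other entries of row $t$ in the computational basis. This commutes with the test and does not change the reduced state of entry $(t,j)$. With probability $\eta\eps(1-\rho\eps)^{d-1}$, item $j$ is undiluted and the pool contains no other undiluted defective. The entry then becomes $\sqrt{1-\rho}\,\ket0-\sqrt\rho\,\ket1$, and the change is detected with probability $1-(1-2\rho)^2=4\rho(1-\rho)$. In every other case the entry is unchanged up to a global sign. The rows are independent, so a union bound over $j$ gives \eqref{eq:bern}.

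Take $\rho=\min\{1/2,\log2/(\eps d)\}$. Then $(1-\rho\eps)^{d-1}\ge1-\log2$ and $\rho\eps\ge1/(2d+2/\eps)$, which gives the bound on $\Nna$. Under the last set of assumptions, $\rho\to0$ and $(1-\rho\eps)^{d-1}\to1/2$. Thus \eqref{eq:bern} is at most $d\exp(-(2\log2+o(1))N/d)$, which vanishes.
\end{proof}

\section{Converse Bounds}

\subsection{Adaptive tests}

The next theorem matches Theorem~\ref{thm:ad-ach} over the whole parameter range.

\begin{theorem}\label{thm:ad-conv}
For all $n>d\ge1$, $q\in[0,1)$, $\eta\in(0,1]$ and $\alpha\in(0,\infty]$,
\[
\Nad(\alpha)\ge\frac{c}{\eta(1-q)}\left(\sqrt{\frac d{\alpha_*}}+\log2d\right).
\]
\end{theorem}

\begin{proof}
Consider a scheme with $N$ tests, load at most $\alpha$ and success probability at least $2/3$. We bound $N$ by each of the two terms separately.

\smallskip\noindent\textbf{The square-root term:}
After relabelling the items uniformly at random, we may assume that the success probability and each $\alpha_t$ are the same for every defective set. We purify the scheme's randomness and defer its measurements. We also purify the noise, by letting test $t$ read $U_t$ from a fresh register in the state $\sum_U\sqrt{\Prob[U_t=U]}\,\ket U$.

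For $j\in[d+1]$, let $\D_j=[d+1]\setminus\{j\}$, and let $\psi_j$ be the current state of all registers when $\D=\D_j$. Define the real number
\[
\Phi=\sum_{j\ne k}\langle\psi_j,\psi_k\rangle ,
\]
where the sum runs over ordered pairs in $[d+1]$. Initially $\Phi=d(d+1)$, and only tests change $\Phi$. At the end, the projection onto the output $\D_j$ keeps at least $2/3$ of the squared norm of $\psi_j$ and at most $1/3$ of that of $\psi_k$. Hence $|\langle\psi_j,\psi_k\rangle|\le2\sqrt2/3$, and $\Phi$ has fallen by at least $(1-2\sqrt2/3)\,d(d+1)$.

Consider test $t$. Let $a_j(S)$ be the norm of the component of $\psi_j$ with pool $S$, and write $s=|S\cap[d+1]|$. The outcomes under $\D_j$ and $\D_k$ differ exactly when $S\cap U_t\cap[d+1]$ equals $\{j\}$ or $\{k\}$. This is impossible if $s=0$, and we omit such pools from the sums below. Otherwise it has probability
\[
\delta_{jk}(S)=\eta\eps q^{s-1}\big(\one\{j\in S\}+\one\{k\in S\}\big),
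\]
with $0^0=1$. The noise register is fresh, and the test acts by signs when the outcome qubit is written in the basis $\ket\pm$. So the test changes $\langle\psi_j,\psi_k\rangle$ by at most $2\sum_S\delta_{jk}(S)a_j(S)a_k(S)$ in absolute value. Summing over pairs and applying Cauchy--Schwarz gives
\begin{align*}
|\Delta\Phi|&\le4\eta\eps\sum_S\sum_{j\ne k}\one\{k\in S\}\,q^{s-1}a_j(S)\,a_k(S)\\
&\le4\eta\eps\Big(\sum_j\sum_Sa_j(S)^2\,|S\cap\D_j|\,q^{2(s-1)}\Big)^{1/2}\big(d(d+1)\big)^{1/2}.
\end{align*}
The number $s\eps q^{s-1}$ is a binomial probability, so it is at most one. Therefore $|S\cap\D_j|\,q^{2(s-1)}\le\min\{|S\cap\D_j|,1/\eps\}$, and
\[
|\Delta\Phi|\le4\eta\eps\,(d+1)\sqrt{d\min\{\alpha_t,1/\eps\}} .
\]
By concavity, the sum over all tests is at most $4\eta\eps(d+1)N\sqrt{d\alpha_*}$. We conclude that
\begin{equation}\label{eq:sqrt}
N\ge\frac1{70\,\eta\eps}\sqrt{\frac d{\alpha_*}} .
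\end{equation}

\smallskip\noindent\textbf{The logarithmic term:}
If $q<1/2$, then $\alpha_*\le2$ and $\log2d\le\sqrt{2d}\le2\sqrt{d/\alpha_*}$, so \eqref{eq:sqrt} is enough. Assume $q\ge1/2$.

The tests depend on $\D$ only through the sets $B_t=U_t\cap\D$. Given these sets, with union $V$, the set $\D$ is uniform among the $d$-sets containing $V$. If $V\ne\D$, there are at least two such sets. The success probability is thus at most $\frac12+\frac12\Prob[V=\D]$, which forces $\Prob[V=\D]\ge1/3$.

A given defective lies in $V$ with probability at most $\eta\eps N$, so $\eta\eps N\ge1/3$. Also, more than $6\eta N$ tests are live with probability at most $1/6$. Hence
\[
\tfrac16\le\big(1-q^{6\eta N}\big)^d\le\exp\big(-dq^{6\eta N}\big),
\]
and so $dq^{6\eta N}\le2$. Since $\log(1/q)\le2\eps$, this gives $\log(d/2)\le12\eta\eps N$. Adding $\log4\le5\eta\eps N$ yields $\log2d\le17\eta\eps N$.
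\end{proof}

\subsection{Non-adaptive tests}

We now show that Theorem~\ref{thm:na-ach} has the optimal order at high dilution, even against schemes that entangle their pools.

\begin{theorem}\label{thm:na-conv}
For all $d\ge1$, $n\ge2d$, $q\in[3/4,1)$ and $\eta\in(0,1]$,
\[
\Nna\ge\frac c\eta\Big(d+\frac1{1-q}\Big)\log2d .
\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm:ad-conv} gives $\Nna\ge c\log(2d)/(\eta\eps)$. This proves the second term, and the whole statement when $d$ is bounded. It remains to show that, for large $d$, a non-adaptive scheme with
\[
\eta N\le10^{-4}\,d\log d
\]
succeeds with probability less than $2/3$. All $o(1)$ terms below are uniform in $n,q,\eta$ and the scheme.

Put $k=\lfloor d^{1/3}\rfloor$ and $\ell=100k$. Choose uniformly random disjoint sets $\D_0,V_1,\dots,V_k$ with $|\D_0|=d-k$ and $|V_i|=\ell$. This is possible for large $d$ because $n\ge2d$. Choose $x=(x_1,\dots,x_k)$ uniformly from $V_1\times\dots\times V_k$. Then $\D=\D_0\cup\{x_1,\dots,x_k\}$ is uniform. Let $\xi$ consist of the sets $\D_0,V_1,\dots,V_k$ and all the noise.

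Write the initial state as $\sum_\sigma\ket\sigma\ket{w_\sigma}$. Here $\sigma=(S_t,e_t)_{t\le N}$ lists the pools and the states $e_t\in\{+,-\}$ of the outcome qubits, and $w_\sigma$ is an unnormalised workspace vector. In expectations we regard $\sigma$ as random with law $\|w_\sigma\|^2$. Since the scheme is non-adaptive, $\sigma$ is independent of $(\xi,x)$.

Call test $t$ \emph{open} if it is live, $e_t=-$, and $S_t\cap U_t\cap\D_0=\emptyset$. Say that an item \emph{hits} test $t$ if it lies in $S_t\cap U_t$. The state after the tests is
\begin{equation}\label{eq:state}
\psi_x=\sum_\sigma\tau_\sigma\,f(x)\,\ket\sigma\ket{w_\sigma},
\qquad f(x)=(-1)^{\#\{\text{open tests hit by some }x_i\}},
\end{equation}
where the sign $\tau_\sigma$ does not depend on $x$. We suppress the dependence of $f$, and of the functions below, on $(\sigma,\xi)$.

For $y\in V_i$, let $f_i(y)=(-1)^{\#\{\text{open tests hit by }y\}}$, and let $\beta_i$ be the average of $f_i$ over $V_i$. We decompose $f=g_1+g_2+g_3$, where
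\[
g_1=f-\prod_if_i(x_i),\qquad g_2=\prod_i\big(f_i(x_i)-\beta_i\big),\qquad g_3=\prod_if_i(x_i)-g_2 .
\]
Substituting in \eqref{eq:state} gives $\psi_x=\psi^1_x+\psi^2_x+\psi^3_x$, with $\E\|\psi^a_x\|^2=\E g_a^2$ for $a=1,2,3$.

\smallskip\noindent\textbf{Collisions:}
We have $g_1=0$ unless two items $x_i,x_{i'}$ hit the same open test. Fix $\sigma$, the noise and a live test $t$. By exchangeability, $S_t\cap U_t$ meets $\D_0\cup\{x_i,x_{i'}\}$ in exactly $\{x_i,x_{i'}\}$ with probability at most $1/\binom{d-k+2}2$. Hence
\begin{equation}\label{eq:g1}
\E g_1^2\le4\eta N\binom k2\Big/\binom{d-k+2}2=o(1).
\end{equation}

\smallskip\noindent\textbf{The component that involves all $k$ items:}
Averaging over $x$ gives $\E_xg_2^2=\prod_i(1-\beta_i^2)$. Condition on $\sigma$, on $\D_0,V_1,\dots,V_k$, on which tests are live, and on the sets $U_t\cap\D_0$. Write $\E'$ for the conditional expectation. The open tests are now fixed, and $\beta_1,\dots,\beta_k$ are independent.

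Let $r(y)$ be the number of open tests whose pool contains $y$, and let $\bar r$ be its average over $V_1\cup\dots\cup V_k$. Since $\eps\le1/4$,
\[
\E'f_i(y)=(1-2\eps)^{r(y)}\ge e^{-4\eps r(y)} .
\]
Jensen's inequality gives $k^{-1}\sum_i\E'\beta_i\ge e^{-4\eps\bar r}$, and then $\sum_i\E'\beta_i^2\ge ke^{-8\eps\bar r}$. Thus
\[
\E'g_2^2=\prod_i\big(1-\E'\beta_i^2\big)\le\exp\big(-ke^{-8\eps\bar r}\big).
\]
The quantity $\E[\eps\bar r]$ is the expected number of open tests hit by $x_1$. By exchangeability again, it is at most $\eta N/(d-k+1)\le2\cdot10^{-4}\log d$. With probability at least $0.99$ we therefore have $\eps\bar r\le0.02\log d$, in which case $ke^{-8\eps\bar r}\ge kd^{-0.16}\to\infty$. Hence
\begin{equation}\label{eq:g2}
\E g_2^2\le0.01+o(1).
\end{equation}

\smallskip\noindent\textbf{The remaining component:}
Fix $\xi$ and identify each $V_i$ with $\mathbb Z_\ell$. The function $g_3$ is the orthogonal projection of $\prod_if_i$ onto the span of the characters of $\mathbb Z_\ell^k$ that are trivial in at least one coordinate. In particular $\E_xg_3^2\le1$. The number of these characters is
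\[
H=\ell^k-(\ell-1)^k\le k\ell^{k-1}=\ell^k/100 .
\]
The vector-valued function $x\mapsto\psi^3_x$ is a combination of the same characters. By Cauchy--Schwarz and Parseval's identity, every operator $P$ satisfies $\|P\psi_x^3\|^2\le H\,\E_{x'}\|P\psi^3_{x'}\|^2$ for all $x$.

Enlarging the workspace, we may assume that the final measurement is projective. Let $P_x$ be the projection for the output $\D_0\cup\{x_1,\dots,x_k\}$. These projections are mutually orthogonal, so
\begin{equation}\label{eq:g3}
\E_x\|P_x\psi^3_x\|^2\le\frac H{\ell^k}\,\E_{x'}\sum_x\|P_x\psi^3_{x'}\|^2\le0.01 .
\end{equation}

By the triangle inequality and \eqref{eq:g1}--\eqref{eq:g3}, the success probability satisfies
\[
\E\|P_x\psi_x\|^2\le\big(0.1+0.1+o(1)\big)^2<2/3
\]
for large $d$.
\end{proof}

\section{Discussion}

The results identify what noise-level-dependent pools achieve for quantum tests. Suppose that $n\ge2d$ and $\log^2(2d)/d\le1-q\le1/4$. The optimal numbers of tests then have the following orders.
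\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l|c}
Noise & Quantum schemes & Tests\\ \hline
Dilution with probability $q$ & adaptive & $\sqrt{d/(1-q)}$\\
Dilution with probability $q$ & adaptive, load at most $1$ & $\sqrt d/(1-q)$\\
Z-channel with flip probability $q$ & adaptive & $\sqrt d/(1-q)$\\
Dilution with probability $q$ & non-adaptive & $d\log d$
\end{tabular}
\end{center}
In this range, Theorem~\ref{thm:ad-conv} shows that every order-optimal adaptive scheme under dilution has load $\Omega(1/(1-q))$. The scaling proposed in \cite{agb} is therefore necessary, and dilution is strictly cheaper than Z-channel noise as $q\to1$. For non-adaptive tests, the same scaling removes the dependence on $q$ altogether. For fixed $q$ and $\eta$, Theorem~\ref{thm:ad-ach} uses $O(\sqrt d)$ tests, whereas classical schemes need $\Omega(d)$ when $n\ge2d$. Group testing thus keeps its quadratic speed-up in the fault model of \cite{rs}.

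Our achievability results need quantum tests, and they do not improve the classical bounds of \cite{agb}. They use the fact that, in \eqref{eq:oracle}, non-defective items leave no trace in the environment. They do not cover noise drawn separately for each pool in a superposition, or noise in the algorithm's own memory. We leave open these models, the optimal constants, and the non-adaptive problem for $q<3/4$ or $n<2d$.

\section{Appendix}\label{sec:appendix}

Lemma~\ref{lem:clean} uses the standard Chernoff bounds. If $Y$ is binomial with mean $\mu$ and $0<\delta\le1$, then
\[
\Prob[Y\le(1-\delta)\mu]\le e^{-\delta^2\mu/2},\qquad
\Prob[Y\ge(1+\delta)\mu]\le e^{-\delta^2\mu/3}.
\]
By stochastic domination, the first is applied with $\mu=3\eta m_i/4$ and $\delta=1/3$, and the second with $\mu=\eta m_i/4$ and $\delta=1$.

\end{document}
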